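# How informative can a component without an eigen-gap be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank signal in rotationally invariant noise pushes a few singular values out of the noise spectrum, and the associated components are informative. Nadakuditi (2013) left open the characterization of the remaining components. We show that, away from the critical signal strengths, the most informative of them has squared overlap $(\kappa+o(1))(\log n)/n$ with the signal, and we compute $\kappa$. We also count the components that reach each level of this order.

The results hold for any fixed rank, for real and complex data, for eigenvectors and singular vectors, and for noise spectra on several intervals, soft edges included. The constant is universal among spectra that follow their limiting density on the scale $(\log n)/n$, and we prove that Gaussian mixture noise has this property. Independent noise eigenvalues with the same limiting density give a different constant.

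## 1. Introduction

Let the data matrix be
$$\widetilde X=X+\sum_{k=1}^r\theta_ku_kv_k^*,$$
where $X$ is an $n\times m$ rotationally invariant noise matrix. In the Hermitian version, $v_k=u_k$. The *informativeness* of a singular vector or eigenvector $\widetilde u_i$ of $\widetilde X$ is its squared overlap $|\langle\widetilde u_i,u_k\rangle|^2$ with the signal.

Nadakuditi [15], building on [4, 5], established a phase transition for a limiting noise spectrum $\mu$ supported on several intervals. A component that separates from the support, at the top or inside a gap, has informativeness with a positive limit. For $r=1$, under a condition on the edges, the component that fails to separate has informativeness tending to zero.

Those theorems give no rate and do not cover the other components, for which a heuristic in [15] suggests the order $1/n$. The paper ends by asking for a full description of the components with an $o(1)$ eigen-gap, and for natural hypotheses that make one possible. In particular:

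*How informative is the best component that does not separate from the noise?*

For the Hermitian model with a sufficiently regular spectrum, our answer is
$$\frac n{\log n}\max_{i\text{ without eigen-gap}}|\langle\widetilde u_i,u_k\rangle|^2\longrightarrow\frac2\beta\max_{x\in\operatorname{supp}\mu}\frac1{|1-\theta_kG(x+\mathrm i0)|^2}.$$
Here $G$ is the Cauchy transform of $\mu$, and $\beta=1$ or $2$ for real or complex data.

### 1.1. Earlier work and summary of findings

The separated components are well understood; see [3] and, for the rectangular model, [10]. Three kinds of results are known for the others.

*Averages.* Noiry [16] found local averages of the overlaps in spiked Wigner and covariance models. Chen, Liu and Ma [10] found the limiting spectral measures in the signal directions for invariant noise. The weight in (5.5) below already appears there as a density. Such averages do not determine the largest overlap.

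*Upper bounds.* Delocalization bounds for non-outlier vectors are known for spiked covariance matrices [7, 13], for signals in separable noise [17] and for a multiplicative Haar model [12]. They lose at least a factor $n^\varepsilon$. For generalized Wigner matrices without a signal, Benigni and Lopatto [6] obtained the optimal logarithmic rate.

*Laws of one overlap.* Bogomolny [8] derived a Porter–Thomas law with energy-dependent variance for rank-one perturbations of Gaussian ensembles. This suggests the formula above when $\mu$ is the semicircle law. Laws at the edge are obtained in [7] and, for critical spikes, in [2].

We know of no earlier matching upper and lower bounds for general invariant noise. Our findings are as follows.

- With no assumption on the noise spectrum, all components obey a finite-sample bound. It extends the vanishing theorem of [15] from one component and $r=1$ to the whole bulk and $r=o(n)$.
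- For rigid spectra and for independent spectra, the number of components near a location $x$ with overlap vector near $a\sqrt{(\log n)/n}$ grows with an explicit exponent $1-\mathcal I(x,a)$ (Theorem 5.1).
- This determines the largest informativeness, with its constant (Theorem 5.2). The constant is not a function of $\mu$ and the $\theta_k$ alone.
- The Gaussian mixtures of [15] are rigid. Without a hypothesis beyond those of [15], no rate holds.

Section 2 derives the basic equations, and Section 3 treats arbitrary spectra. Section 4 introduces the two classes of spectra and the exponent $\mathcal I$. Section 5 contains the main results, and Section 6 discusses noise models.

## 2. The components of $\widetilde X$ in the eigenbasis of the noise

### 2.1. One notation for both models

Let $\mathbb F=\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$), and let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$ be real and invertible. The *Hermitian model* is $\widetilde X=X+U\Theta U^*$. The *rectangular model* is $\widetilde X=X+U\Theta V^*$, with $n\le m$ and $c_n=n/m\to c\in(0,1]$.

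The matrices $U,V$ have orthonormal columns $u_k,v_k$. They are uniformly distributed and independent of each other and of $X$. For the quantities we study, this is equivalent to a deterministic signal in invariant noise.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues, respectively singular values, of $X$, with empirical distribution $\mu_n$. Let $\widetilde\lambda_i$ be those of $\widetilde X$. Put
$$G_n(z)=\int\frac{d\mu_n(t)}{z-t},\qquad\varphi_n(z)=\int\frac{z\,d\mu_n(t)}{z^2-t^2},\qquad\widetilde\varphi_n(z)=c_n\varphi_n(z)+\frac{1-c_n}z.$$

In the Hermitian model set $d=r$, $H=X$, $W=U$, $T_n=\Theta$, $\psi_i=\widetilde u_i$ and $M_n=G_nI$. In the rectangular model set $d=2r$, $\psi_i=(\widetilde u_i,\widetilde v_i)/\sqrt2$ and
$$H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad W=\sqrt2\begin{pmatrix}U&0\\0&c_n^{-1/2}V\end{pmatrix},$$
$$T_n=\frac{\sqrt{c_n}}2\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix},\qquad M_n=2\begin{pmatrix}\varphi_nI&0\\0&c_n^{-1}\widetilde\varphi_nI\end{pmatrix}.$$
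In both models, $\psi_i$ is a unit eigenvector of $\widetilde H=H+WT_nW^*$ with eigenvalue $\widetilde\lambda_i$. Its *overlap vector* is $a_i=W^*\psi_i\in\mathbb F^d$. This equals $U^*\widetilde u_i$ in the first model and $(U^*\widetilde u_i,c_n^{-1/2}V^*\widetilde v_i)$ in the second.

We drop the subscript $n$ when $\mu_n,c_n$ are replaced by their limits $\mu,c$. The $D$-transform of [5] is $D=\varphi\widetilde\varphi$. "With high probability" (w.h.p.) means with probability tending to one. We use the Bernstein and Hanson–Wright inequalities, and the standard bounds on Gaussian matrices, as in [18].

### 2.2. Gaussian coordinates

We may take $X$ diagonal. Let $\Gamma_1$ ($n\times r$) and $\Gamma_2$ ($m\times r$) have independent centered Gaussian entries in $\mathbb F$ of variance $1/n$. In the Hermitian model put $\Gamma=\Gamma_1$ and $S=\Gamma_1^*\Gamma_1$. In the rectangular model put $\Gamma=\sqrt2\operatorname{diag}(\Gamma_1,\Gamma_2)$ and $S=\operatorname{diag}(\Gamma_1^*\Gamma_1,c_n\Gamma_2^*\Gamma_2)$. We realize $W$ as $\Gamma S^{-1/2}$, so that
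$$\widetilde H=H+\Gamma\widehat T\Gamma^*,\qquad\widehat T=S^{-1/2}T_nS^{-1/2}.$$

Let $q_k$ be the eigenvector of $H$ for $\lambda_k$, namely $e_k$ or $(e_k,e_k)/\sqrt2$. The vectors $g_k=\sqrt n\,\Gamma^*q_k$ are independent of each other and of $X$. They are standard Gaussian in $\mathbb F^d$, with density proportional to $e^{-\beta\|g\|^2/2}$.

Our scales are
$$L=\log n,\qquad h=L/n,\qquad\omega=e^{\sqrt L}.$$
Thus $\omega=n^{o(1)}$, while $\omega$ exceeds every power of $L$. Given a reference point $x$, positive in the rectangular model, write $y_k=(x-\lambda_k)/h$. Then
$$\widehat M(x+h\xi):=\Gamma^*(x+h\xi-H)^{-1}\Gamma=\frac1L\sum_{k=1}^n\frac{g_kg_k^*}{y_k+\xi}+\widehat K(x+h\xi).\tag{2.1}$$
In the Hermitian model $\widehat K=0$. In the rectangular model $\widehat K$ collects the remaining eigenvalues $-\lambda_k$ and $0$ of $H$. When $\|\Gamma\|$ is bounded, $\widehat K$ and its derivatives are therefore bounded on compact subsets of $(0,\infty)$. Its mean given $X$ is $M_n-G_nI$, which is real there.

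Let $\psi$ be a unit eigenvector of $\widetilde H$ with eigenvalue $x+h\xi$. Put $\widehat a=\Gamma^*\psi/\sqrt h$, $\widehat b=\widehat T\widehat a$ and $\phi_k=\sqrt L\,q_k^*\psi$. The eigenvalue equation gives
$$(y_k+\xi)\phi_k=g_k^*\widehat b,\qquad\widehat a=\frac1L\sum_kg_k\phi_k+\widehat K(x+h\xi)\widehat b,\qquad\frac1L\sum_k|\phi_k|^2\le1.\tag{2.2}$$

## 3. When the noise spectrum is arbitrary

In this section $r$ and $\Theta$ may depend on $n$. Put $\ell=r+\log n$. Let $\sigma_-\le\sigma_+$ be the extreme eigenvalues of $-\operatorname{Im}M_n(z)$. In the Hermitian model both equal $|\operatorname{Im}G_n(z)|$.

**Proposition 3.1 (Finite-sample bound).** *There is $C_0$, depending only on a lower bound for $c_n$, such that for $\ell\le n/C_0$ the following holds with probability at least $1-n^{-2}$. For every $i$ and every $z=\widetilde\lambda_i+\mathrm i\eta$ with $|z|\le n$ and $\eta\ge1/n$,*
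$$\|(I-M_n(z)T_n)a_i\|\le\sqrt{\eta(\sigma_++\Delta)}+\Delta\|T_na_i\|,\qquad\Delta=C_0\Big(\sqrt{\frac{\ell\sigma_+}{n\eta}}+\frac\ell{n\eta}\Big).\tag{3.1}$$
*If $\Delta\le\sigma_-/4$, then*
$$\sigma_-^2\|T_na_i\|^2\le\|(I-M_n(z)T_n)a_i\|^2\le3\eta\sigma_+.\tag{3.2}$$

*Proof.* Condition on $X$ and let $R=(z-H)^{-1}$. Obtain $R_0$ from $R$ by subtracting from each diagonal block its normalized trace times the identity. (The Hermitian model has one block.) Then
$$W^*RW-M_n=S^{-1/2}\Gamma^*R_0\Gamma S^{-1/2},\qquad\|R_0\|\le\frac2\eta,\qquad\|R_0\|_{\rm HS}^2\le\|R\|_{\rm HS}^2\le\frac{n\sigma_+}\eta.$$
For a unit vector $e$, the coordinates of $\Gamma e$ are independent Gaussians. Their variances are at most $2/n$ and are constant on each block, so $(\Gamma e)^*R_0\Gamma e$ is centered.

Apply the Hanson–Wright inequality to $\operatorname{Re}R_0$ and $\operatorname{Im}R_0$, for $e$ in a $1/4$-net of the unit sphere. Together with the standard bound $\|S^{-1}\|\le2$, this gives $\|W^*RW-M_n\|\le\Delta/4$ with probability at least $1-n^{-20}$. The left side is $Cn^2$-Lipschitz in $z$, and $\Delta\ge C_0n^{-2}$. A grid of mesh $n^{-5}$ therefore gives $\|W^*RW-M_n\|\le\Delta$ for all admissible $z$.

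Applying $W^*R$ to $(\widetilde\lambda_i-H)\psi_i=WT_na_i$ gives
$$(I-W^*RW\,T_n)a_i=\mathrm i\eta\,W^*R\psi_i.$$
Since $\eta^2\|W^*R\|^2=\eta\|\operatorname{Im}W^*RW\|$, we obtain (3.1).

With $b=T_na_i$, the number $b^*a_i$ is real, so $\operatorname{Im}b^*(I-M_nT_n)a_i\ge\sigma_-\|b\|^2$. Cauchy–Schwarz gives the first inequality in (3.2). That inequality lets us absorb the last term of (3.1), which gives the second. ∎

**Corollary 3.2 (Vanishing informativeness).** *Suppose that $\mu_n\to\mu$ weakly almost surely, that $r=o(n)$, and that the $|\theta_k|$ are bounded below. Let $J$ be compact, with $J\subset(0,\infty)$ in the rectangular model, and suppose that $\int(x-t)^{-2}d\mu(t)=\infty$ for all $x\in J$. Then almost surely, for every sequence $\delta_n\to0$,*
$$\max\{\|a_i\|:\operatorname{dist}(\widetilde\lambda_i,J)\le\delta_n\}\to0.$$

*Proof.* Fix $\eta$ and put $N_n=\int|z-t|^{-2}d\mu_n(t)$. Near $J$ we have $\sigma_-\ge\eta N_n$, $\sigma_+\le\sigma_-+C\eta$ and $\Delta\to0$. Hence (3.2) gives $\|T_na_i\|^2\le3/N_n+C/N_n^2$ for all large $n$. Now $N_n\to\int|z-t|^{-2}d\mu(t)$ locally uniformly in $z$. By Dini's theorem, this limit tends to infinity uniformly on $J$ as $\eta\downarrow0$. ∎

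The edge conditions $G'=-\infty$ and $D'=-\infty$ in [15] each imply that this integral diverges at the edge.

## 4. When the noise spectrum is rigid or independent

From now on $r$ and $\Theta$ are fixed, and $\mu_n\to\mu$ weakly in probability. Let $\Omega\subset\mathbb R$ be open, with $\Omega\subset(0,\infty)$ in the rectangular model. We assume that $G$ extends continuously from $\mathbb C^+$ to $\Omega$. This holds, for instance, if $\mu$ has a Hölder continuous density there.

The density on $\Omega$ is $\rho=-\operatorname{Im}G/\pi$, and $\operatorname{Im}M(x)=-\pi\rho(x)I$. We assume one of the following.

**(R) Rigid spectrum.** For every compact $J\subset\Omega$ and every $\varepsilon>0$,
$$\sup_{x\in J,\ \varepsilon h\le\eta\le1}|G_n(x+\mathrm i\eta)-G(x+\mathrm i\eta)|\to0\quad\text{in probability.}$$

**(P) Independent spectrum.** The $\lambda_k$ are independent with law $\mu$.

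Hypothesis (R) asks nothing about individual spacings and allows repeated eigenvalues. Under (R) we pass to almost surely convergent subsequences and condition on $X$, so we may take the spectrum to be deterministic.

In both cases the pairs $(\lambda_k,g_k)$ are then independent, and $\bar\mu_n=\mathbb E\mu_n$ satisfies the convergence in (R). The bound on the imaginary part of its Cauchy transform gives
$$\bar\mu_n([x-\eta,x+\eta])\le C\eta\qquad(x\in J,\ \eta\ge h).\tag{4.1}$$

### 4.1. Asymptotic analysis: near and far eigenvalues

The *window* at $x$ is the region $|y|\le\omega$. Principal values below are taken at infinity. The first proof uses rescaled Cauchy transforms, in the spirit of [1].

**Lemma 4.1.** *Let $f$ be bounded and piecewise continuous, with $f(y)=p/y+O(y^{-2})$ at infinity. Locally uniformly in $x\in\Omega$,*
$$\frac1L\mathbb E\sum_{|y_k|>\omega}\frac1{y_k}\to\operatorname{Re}G(x),\qquad\frac1L\mathbb E\sum_{|y_k|\le\omega}f(y_k)\to\rho(x)\operatorname{pv}\!\int f.$$

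*Proof.* Let $x_n\to x$, and let $\eta=h$ or $\eta=\omega h$. Let $\nu_n$ be the image of $\bar\mu_n/\eta$ under $t\mapsto(x_n-t)/\eta$. For $w\in\mathbb C^+$,
$$\int\frac{d\nu_n(y)}{y+w}=\int\frac{d\bar\mu_n(t)}{x_n+\eta w-t}\to G(x).$$
By (4.1), $\nu_n([-R,R])\le CR$ for $R\ge1$. Every vague limit point thus has constant Poisson integral $\rho(x)$, and so equals $\rho(x)\,dy$. Since $f(y)-p\operatorname{Re}(y+\mathrm i)^{-1}=O((1+y^2)^{-1})$, it follows that
$$\int f\,d\nu_n\to p\operatorname{Re}G(x)+\rho(x)\operatorname{pv}\!\int f.$$
For the first claim, take $\eta=\omega h$ and $f=\mathbf1_{|y|>1}/y$. For the second, take $\eta=h$ and subtract the part $|y|>\omega$. That part tends to $p\operatorname{Re}G(x)$ by the first claim and (4.1). ∎

The contribution to (2.1) from outside the window is
$$B(x)=\frac1L\sum_{|y_k|>\omega}\frac{g_kg_k^*}{y_k}+\widehat K(x).$$
By Lemma 4.1, $\bar B(x):=\mathbb EB(x)\to\operatorname{Re}M(x)$ locally uniformly.

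**Lemma 4.2.** *Fix $\varepsilon>0$ and a deterministic set of at most $n^2$ reference points in a compact subset of $\Omega$. W.h.p., at all these points:*

(i) $\|S-I\|\le n^{-1/3}$, $\ \max_k\|g_k\|^2\le CL$ *and* $\#\{k:|y_k|\le1\}\le CL$;

(ii) $\|B(x)-\bar B(x)\|\le C\omega^{-1/2}$ *and* $\frac1L\sum_{|y_k|>\omega}\|g_k\|^2/y_k^2\le C/\omega$;

(iii) $\big\|\frac1L\sum_{|y_k|>\varepsilon}g_kg_k^*/y_k\big\|+\frac1L\sum_{|y_k|>\varepsilon}\|g_k\|^2/y_k^2\le C_\varepsilon$.

*Proof.* The first two bounds in (i) are standard. By Bernstein's inequality, with probability at least $1-n^{-10}$, the sum $\frac1L\sum_kf(y_k)g_kg_k^*$ differs from its mean by at most
$$C\Big(\frac1L\mathbb E\sum_k|f(y_k)|^2\Big)^{1/2}+C\|f\|_\infty.\tag{4.2}$$
The same holds with $g_kg_k^*$ replaced by $1$. Apply this to each sum in the statement, and bound the means and variances by (4.1) and Lemma 4.1. Finally, $\widehat K(x)$ is a sum of $O(n)$ independent terms of subexponential norm $O(1/n)$, so it is within $C\sqrt h$ of its mean. ∎

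**Lemma 4.3.** *If $I-M(x)T$ is invertible on a compact set $J\subset\Omega$, then w.h.p. $\|a_i\|^2\le Ch$ whenever $\widetilde\lambda_i\in J$.*

*Proof.* Take $\eta=Ah$ with $A\ge1$. W.h.p.,
$$\sup_{x\in J}\|M_n(x+\mathrm i\eta)-M(x)\|\le CA^{-1/2}.$$
Under (R) this is immediate. Under (P) it follows from (4.2) with $f=(y+\mathrm iA)^{-1}$, on a grid of mesh $n^{-3}$. In (3.1) we then have $\Delta\le CA^{-1/2}$, so
$$\|(I-M(\widetilde\lambda_i)T)a_i\|\le C\sqrt{Ah}+CA^{-1/2}\|a_i\|.$$
The constants do not depend on $A$. For large $A$, the last term is absorbed by the left side. ∎

### 4.2. Asymptotic analysis: the cost of a large overlap

For $b\ne0$, let $E_b=\{t\in\mathbb F^d:b^*t\in\mathbb R\}$, a real vector space. For $t\in E_b$ and $s>\|t\|^2$, put
$$w=w(t,s)=b^*t+\mathrm i\|b\|\sqrt{s-\|t\|^2}\in\mathbb C^+.$$
The following identity gives the joint Laplace transform of the two summands in (2.2).

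**Lemma 4.4.** *Let $g$ be standard Gaussian in $\mathbb F^d$, let $y\ne0$ be real, and let $\phi=g^*b/y$. Then*
$$\mathbb E\exp\Big(\frac\beta2\big(2\operatorname{Re}(t^*g\phi)-s|\phi|^2\big)\Big)=\Big|\frac y{y-w}\Big|^\beta.$$

*Proof.* Put $\tau^2=s-\|t\|^2$ and $A=I-tb^*/y$. Then
$$\|g\|^2-2\operatorname{Re}(t^*g\phi)+s|\phi|^2=g^*\big(A^*A+\tau^2bb^*/y^2\big)g.$$
We have $\det A=1-b^*t/y$ and $A^*b=(\det A)b$. By the rank-one determinant formula, and by continuity when $\det A=0$, this quadratic form has determinant
$$(1-b^*t/y)^2+\tau^2\|b\|^2/y^2=|y-w|^2/y^2.$$
The form is thus positive definite, and the expectation is this determinant to the power $-\beta/2$. ∎

Multiplying these factors over a window leads to two functions of $\zeta=p+\mathrm iq\in\mathbb C^+$. Direct integration gives
$$\Lambda_{\rm R}(\zeta):=\operatorname{pv}\!\int\beta\log\Big|\frac y{y-\zeta}\Big|\,dy=-\beta\pi q,$$
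$$\Lambda_{\rm P}(\zeta):=\operatorname{pv}\!\int\Big(\Big|\frac y{y-\zeta}\Big|^\beta-1\Big)dy=\begin{cases}2p\operatorname{arsinh}(p/q)-2|\zeta|,&\beta=1,\\\pi(p^2-q^2)/q,&\beta=2.\end{cases}$$
Both are homogeneous of degree one. Also $\Lambda_{\rm P}>\Lambda_{\rm R}$, because $e^u-1>u$ for $u\ne0$.

Let $\Lambda$ be the function that matches the hypothesis in force. For $x\in\Omega$ and $a\ne0$, set
$$b=Ta,\qquad\alpha=a-\operatorname{Re}M(x)\,b\in E_b,\qquad\alpha_\parallel=b^*\alpha/\|b\|,$$
and define
$$\mathcal I(x,a)=\sup_{t\in E_b,\ s>\|t\|^2}\Big\{\frac\beta2(2\operatorname{Re}t^*\alpha-s)-\rho(x)\Lambda(w(t,s))\Big\}.\tag{4.3}$$
Put $\mathcal I(x,0)=0$. Optimizing over the part of $t$ orthogonal to $b$ gives
$$\mathcal I(x,a)=\frac\beta2\|\alpha\|^2-\inf_{\zeta\in\mathbb C^+}\Big\{\frac\beta2|\zeta-\alpha_\parallel|^2+\rho(x)\|b\|\Lambda(\zeta)\Big\}.\tag{4.4}$$

**Lemma 4.5.** *The functions $\mathcal I_{\rm R}$ and $\mathcal I_{\rm P}$ are continuous, and homogeneous of degree two in $a$. Moreover,*
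$$\mathcal I_{\rm R}(x,a)=\frac\beta2\big(\|\alpha\|^2+\pi^2\rho(x)^2\|b\|^2\big)=\frac\beta2\|(I-M(x)T)a\|^2.\tag{4.5}$$
*If $\rho(x)=0$, then $\mathcal I_{\rm P}=\mathcal I_{\rm R}$. If $\rho(x)>0$ and $a\ne0$, then $0<\mathcal I_{\rm P}<\mathcal I_{\rm R}$, and the supremum in (4.3) is attained in both cases.*

*Proof.* Homogeneity and the case $\rho=0$ are clear from (4.4). Put $k=\rho\|b\|$ and suppose $k>0$.

Under (R), the minimizer in (4.4) is $\alpha_\parallel+\mathrm i\pi k$. Also $(I-MT)a=\alpha+\mathrm i\pi\rho b$, with $b^*\alpha$ real. This proves (4.5).

Under (P), the expression in braces in (4.4) tends to $+\infty$ as $\zeta$ tends to infinity or to a nonzero real number. Its lower limit at $0$ is at least $\frac\beta2\alpha_\parallel^2$. At $\zeta=\mathrm iq$ with $q$ small it is strictly below this value, since $\Lambda_{\rm P}(\mathrm i)<0$. So the infimum is attained and $\mathcal I_{\rm P}>0$. Attainment and $\Lambda_{\rm P}>\Lambda_{\rm R}$ give $\mathcal I_{\rm P}<\mathcal I_{\rm R}$.

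Finally, $\frac\beta2\alpha_\parallel^2$ minus the infimum is a supremum of affine functions of $(\alpha_\parallel,k)$, and it is finite for $k\ge0$. It is therefore lower semicontinuous, and continuous for $k>0$. Where $k=0$, including $a=0$, continuity follows from this and $0\le\mathcal I_{\rm P}\le\mathcal I_{\rm R}$, since the two functions agree there. ∎

## 5. Main results

Throughout this section the assumptions of Section 4 hold, with (R) or (P).

### 5.1. The number of components at each level

For $A\subset\Omega\times\mathbb F^d$, let $\mathcal N_n(A)$ be the number of $i$ such that $(\widetilde\lambda_i,a_i/\sqrt h)\in A$ for some choice of the sign or phase of $\psi_i$.

**Theorem 5.1 (Informativeness on the logarithmic scale).**

(a) *If $A$ is compact and $\gamma<\inf_A\mathcal I$, then w.h.p. $\mathcal N_n(A)\le n^{1-\gamma}$. In particular, if $\inf_A\mathcal I>1$, then w.h.p. $\mathcal N_n(A)=0$.*

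(b) *If $A$ is open and contains a point $(x_0,a)$ with $\rho(x_0)>0$ and $\mathcal I(x_0,a)<\gamma<1$, then w.h.p. $\mathcal N_n(A)\ge n^{1-\gamma}$.*

In both proofs, $b=Ta$ and $\phi_k^0=g_k^*b/y_k$.

*Proof of (a).* By compactness, after increasing $\gamma$ slightly, it suffices to treat a small neighborhood of a point $(x_0,a)$ with $\gamma<\mathcal I(x_0,a)$. If $a=0$, then $\gamma<0$ and there is nothing to prove. Otherwise choose $t,s$ and $\delta_0>0$ such that
$$\frac\beta2(2\operatorname{Re}t^*\alpha-s)-\rho(x_0)\Lambda(w)>\gamma+4\delta_0.$$

*Step 1: few grid points are marked.* For $x\in n^{-1}\mathbb Z$ near $x_0$, define
$$Y_x=\sum_{|y_k|\le\varepsilon}\frac{|t^*g_k|^2}s+\sum_{\varepsilon<|y_k|\le\omega}\big(2\operatorname{Re}(t^*g_k\phi_k^0)-s|\phi_k^0|^2\big).$$
Let $\Phi_\varepsilon(y)$ equal $(1-\|t\|^2/s)^{-\beta/2}$ for $|y|\le\varepsilon$, and $|y/(y-w)|^\beta$ otherwise. By Lemma 4.4,
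$$\mathbb Ee^{\beta Y_x/2}=\mathbb E\prod_{|y_k|\le\omega}\Phi_\varepsilon(y_k).$$
Under (R), apply Lemma 4.1 to $f=\log\Phi_\varepsilon$. Under (P), use independence and $1+u\le e^u$, and apply it to $f=\Phi_\varepsilon-1$. In each case $\operatorname{pv}\int f\to\Lambda(w)$ as $\varepsilon\to0$. We can therefore fix $\varepsilon$ so that, for $x$ near $x_0$ and $n$ large,
$$\mathbb Ee^{\beta Y_x/2}\le n^{\rho(x_0)\Lambda(w)+\delta_0}.$$
Call $x$ *marked* if $Y_x\ge L(2\operatorname{Re}t^*\alpha-s-\delta_0)$. By Markov's inequality, this has probability at most $n^{-\gamma-2\delta_0}$. So w.h.p. at most $n^{1-\gamma-\delta_0}$ grid points are marked.

*Step 2: each counted component marks a grid point.* Work on the event of Lemma 4.2. Suppose that $(\widetilde\lambda_i,a_i/\sqrt h)$ is within $\delta$ of $(x_0,a)$. Write $\widetilde\lambda_i=x+h\xi$, with $x$ on the grid and $0\le\xi\le1/L$. In (2.2) we have $\widehat a=a+O(\delta)$ and $\widehat b=b+O(\delta)$. For $|y_k|>\varepsilon$,
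$$\phi_k-\phi_k^0=\frac{g_k^*(\widehat b-b)-\xi\phi_k}{y_k}.$$
Lemma 4.2(iii) and Cauchy–Schwarz give, for large $n$,
$$\Big(\frac1L\sum_{|y_k|>\varepsilon}|\phi_k-\phi_k^0|^2\Big)^{1/2}+\Big\|\frac1L\sum_{|y_k|>\varepsilon}g_k(\phi_k-\phi_k^0)\Big\|\le C_\varepsilon\delta.$$
Let $\phi_k'=\phi_k$ for $|y_k|\le\varepsilon$, and $\phi_k'=\phi_k^0$ otherwise. Then (2.2) yields
$$\frac1L\sum_{|y_k|\le\omega}g_k\phi_k'=a-B(x)b+O(C_\varepsilon\delta),\qquad\frac1L\sum_{|y_k|\le\omega}|\phi_k'|^2\le1+C_\varepsilon\delta.$$
By Lemma 4.2(ii), $a-B(x)b$ is arbitrarily close to $\alpha$ when $\delta$ is small and $n$ is large. Since $2\operatorname{Re}(t^*g\phi)-s|\phi|^2\le|t^*g|^2/s$ for every $\phi$,
$$Y_x\ge\sum_{|y_k|\le\omega}\big(2\operatorname{Re}(t^*g_k\phi_k')-s|\phi_k'|^2\big).$$
Hence $x$ is marked if $\delta$ is small enough.

By interlacing and Lemma 4.2(i), each interval $[x,x+1/n]$ contains at most $CL$ of the $\widetilde\lambda_i$. The count is thus at most $CLn^{1-\gamma-\delta_0}\le n^{1-\gamma}$. ∎

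*Proof of (b).* A large deviation within one window produces only an approximate solution of (2.2), and an approximate eigenvector could be spread over many true ones. We therefore reserve $2d$ indices in each window and use them to isolate an exact solution.

By continuity we may assume $a\ne0$. Choose a compact interval $J$ around $x_0$ such that $J\times\{a\}\subset A$, and such that $\rho>0$ and $\mathcal I(\cdot,a)\le\gamma_0<\gamma$ on $J$. Write $\alpha(x)=a-\operatorname{Re}M(x)b$. Fix a small $\delta>0$. Constants multiplying $\delta$ will not depend on $\delta$.

*Step 1: independent windows.* Place $n^{1-o(1)}$ intervals of length $h$ in $J$, with spacing $4\omega h$. We choose one reference point in each, so that the windows are disjoint.

Under (R), choose the point so that
$$\sum_{|y_k|\le1}|y_k|^{-1/2}\le CL.\tag{5.1}$$
This is possible because, by (4.1), the average of the sum over the interval is at most $CL$. It follows that $|y_k|\ge L^{-3}$ for all $k$. Reserve $d$ indices with $y_k\in[1,2]$ and $d$ indices with $y_k\in[-2,-1]$. They exist by Lemma 4.1.

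Under (P), choose the midpoints. Condition on which window, if any, contains each $\lambda_k$, and on whether $|y_k|<L^{-3}$ there. Discard the windows that contain an index with $|y_k|<L^{-3}$. Each window is discarded with probability $O(L^{-2})$. So w.h.p. at least half remain, and by Chernoff's bound each contains $(2+o(1))\rho(x)\omega L$ indices.

Given this conditioning, the $y_k$ in a remaining window are independent, with density proportional to $\rho(x-hy)$ on $L^{-3}\le|y|\le\omega$. Reserve the $2d$ smallest indices in the window. With probability at least $(C\omega)^{-2d}=n^{-o(1)}$, the first $d$ of them have $y_k\in[1,2]$ and the others have $y_k\in[-2,-1]$.

In both cases different windows are independent. In Steps 2 and 3, probabilities under (P) are conditional ones.

*Step 2: the unreserved indices.* Let $\sum'$ run over the unreserved indices of a window, and put
$$Z=(Z_1,Z_2)=\frac1L{\sum}'\big(g_k\phi_k^0,\ |\phi_k^0|^2\big)\in E_b\times\mathbb R.$$
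Along any sequence of windows whose reference points tend to $x\in J$, we claim that
$$\frac1L\log\mathbb E\exp\Big(\frac{\beta L}2(2\operatorname{Re}t^*Z_1-sZ_2)\Big)\to\rho(x)\Lambda(w(t,s))\tag{5.2}$$
for all $t\in E_b$ and $s>\|t\|^2$.

Under (R), this follows from Lemmas 4.4 and 4.1. The logarithmic singularity is harmless, because by (5.1) the terms with $|y_k|\le\varepsilon$ contribute $O(\sqrt\varepsilon\,|\log\varepsilon|)$. Under (P), the same lemmas show that each index contributes the factor $1+(\Lambda_{\rm P}(w)+o(1))/(2\omega)$ to the expectation. There are $(2+o(1))\rho(x)\omega L$ such factors, which gives (5.2).

We now use the tilting argument of the Gärtner–Ellis theorem [11, §2.3]. The limit in (5.2) is smooth on the open set $s>\|t\|^2$. By Lemma 4.5, (4.3) has a maximizer there. At the maximizer, the gradient of the limit with respect to the pairing in (5.2) is $(\alpha(x),1)$.

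Tilt the law by the exponential in (5.2) at this maximizer. The exponential Markov inequality, with (5.2) at nearby parameters, shows that $Z\to(\alpha(x),1)$ in tilted probability. Undoing the tilt on arbitrarily small balls gives
$$\mathbb P\big(\|Z-(\alpha(x),1)\|\le\delta\big)\ge n^{-\gamma_0-o(1)}.\tag{5.3}$$
By compactness of $J$, (5.3) holds uniformly over the windows, with $x$ the reference point.

*Step 3: the reserved indices.* Consider the Hermitian matrix
$$F_1=T_n^{-1}-\bar B(x)-\frac1L{\sum}'\frac{g_kg_k^*}{y_k}.$$
On the event in (5.3), $F_1b=\alpha(x)-Z_1+o(1)$ has norm at most $2\delta$. Compress $F_1$ to $b^\perp$, and replace each eigenvalue of the compression that lies in $(-\delta,\delta)$ by $\delta$. Extending by zero gives a Hermitian matrix $F_0$ with
$$F_0b=0,\qquad\|F_1-F_0\|\le C\delta,$$
whose other eigenvalues have modulus at least $\delta$.

Suppose the reserved $y_k$ lie in their assigned intervals. Since $d$ of them have each sign, the spectral decomposition of $F_1-F_0$ gives vectors $\bar g_k\in\mathbb F^d$ such that
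$$\frac1L\sum_{k\text{ reserved}}\frac{\bar g_k\bar g_k^*}{y_k}=F_1-F_0,\qquad\|\bar g_k\|^2\le C\delta L.$$
The reserved $g_k$ are independent of these vectors. From the Gaussian density, the probability that $\|g_k-\bar g_k\|\le1/\omega$ for all reserved $k$ is at least $n^{-C\delta-o(1)}$.

Call a window *successful* if this event, the event in (5.3) and the placement of the reserved $y_k$ all occur. Successes are independent, and each has probability at least $n^{-\gamma_0-C\delta-o(1)}$. For small $\delta$, Chebyshev's inequality shows that w.h.p. at least $n^{1-\gamma}$ windows are successful.

*Step 4: a successful window contains the required component.* Intersect with the event of Lemma 4.2 for $\varepsilon=1$. For a successful window define
$$F(\xi)=\widehat T^{-1}-\widehat M(x+h\xi),\qquad|\xi|\le\omega^{-1/4}.$$
There are no poles in this range, since $|y_k|\ge L^{-3}$. By (2.1), Lemma 4.2 and Steps 2–3,
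$$F(0)=F_0+O(\omega^{-1/2}),\qquad\|F'(\xi)\|+\|F''(\xi)\|\le L^C,$$
$$b^*F'(0)b=Z_2+O(\delta)=1+O(\delta).$$
Thus $F(\xi)=F_0+\xi F'(0)+O(L^C\omega^{-1/2})$.

The eigenvalue $0$ of $F_0$ is simple and is separated from the others by $\delta$. For large $n$, $F(\xi)$ therefore has exactly one eigenvalue in $(-\delta/2,\delta/2)$. It is continuous in $\xi$, and by first-order perturbation theory it equals
$$\xi\,\frac{b^*F'(0)b}{\|b\|^2}+O(\delta^{-1}L^C\omega^{-1/2}).$$
It changes sign between $\xi=-\omega^{-1/4}$ and $\xi=\omega^{-1/4}$, so it vanishes at some $\xi_*$. The kernel of $F(\xi_*)$ is spanned by a vector $b_*=b+O(\delta^{-1}L^C\omega^{-1/4})$.

Put $x_*=x+h\xi_*$. The map $(x_*-H)^{-1}\Gamma$ is a bijection from $\ker F(\xi_*)$ onto $\ker(x_*-\widetilde H)$. Hence $x_*$ is a simple eigenvalue of $\widetilde H$, with eigenvector $\psi=\sqrt h\,(x_*-H)^{-1}\Gamma b_*$. We have
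$$\|\psi\|^2=b_*^*F'(\xi_*)b_*=1+O(\delta),\qquad\Gamma^*\psi/\sqrt h=\widehat T^{-1}b_*=a+o(1).$$
So $x_*=\widetilde\lambda_i$ for some $i$, and $a_i/\sqrt h=a+O(\delta)$ up to phase. For small $\delta$, this component is counted in $\mathcal N_n(A)$. Different windows give different components. ∎

### 5.2. The most informative eigenvectors and singular vectors

Let $J\subset\Omega$ be a nonempty compact set in which the interior points with $\rho>0$ are dense. For any nonnegative sequence $\delta_n\to0$, put
$$\mathcal B_n=\{i:\operatorname{dist}(\widetilde\lambda_i,J)\le\delta_n\}.$$
If $\operatorname{supp}\mu$ is a compact subset of $\Omega$, we may take $J=\operatorname{supp}\mu$. Then $\mathcal B_n$ describes the components with an $o(1)$ eigen-gap.

Call the signal *non-critical on $J$* if $I-M(x)T$ is invertible for all $x\in J$. This means $\theta_kG(x)\ne1$, respectively $\theta_k^2D(x)\ne1$, for all $k$. By (4.5) it is automatic where $\rho>0$. At the edges it excludes only the threshold values of the phase transition.

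**Theorem 5.2 (Largest informativeness without an eigen-gap).** *Let the signal be non-critical on $J$. For every fixed matrix $P$ with $d$ columns, in probability,*
$$\frac n{\log n}\max_{i\in\mathcal B_n}\|Pa_i\|^2\to\kappa:=\max\{\|Pa\|^2:x\in J,\ \mathcal I(x,a)\le1\}.$$
*Under (R), in the Hermitian model,*
$$\frac n{\log n}\max_{i\in\mathcal B_n}|\langle\widetilde u_i,u_k\rangle|^2\to\frac2\beta\max_{x\in J}\frac1{|1-\theta_kG(x)|^2}.\tag{5.4}$$
*Under (R), in the rectangular model,*
$$\frac n{\log n}\max_{i\in\mathcal B_n}|\langle\widetilde u_i,u_k\rangle|^2\to\frac2\beta\max_{x\in J}\frac{1+c\,\theta_k^2|\varphi(x)|^2}{|1-\theta_k^2D(x)|^2},\tag{5.5}$$
$$\frac n{\log n}\max_{i\in\mathcal B_n}|\langle\widetilde v_i,v_k\rangle|^2\to\frac2\beta\max_{x\in J}\frac{c+\theta_k^2|\widetilde\varphi(x)|^2}{|1-\theta_k^2D(x)|^2}.\tag{5.6}$$
*Under (P), if $\rho>0$ on $J$, each of these three limits is replaced by a strictly larger number.*

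*Proof.* By Lemma 4.5, $\mathcal I(x,a)\ge C^{-1}\|a\|^2$ on $J$, so $\kappa$ is finite and attained. By Lemma 4.3, w.h.p. $\|a_i\|^2\le Ch$ for all $\widetilde\lambda_i$ in a neighborhood of $J$.

On the compact set
$$\{x\in J,\ \|a\|^2\le C,\ \|Pa\|^2\ge\kappa+\varepsilon\}$$
we have $\inf\mathcal I>1$. By continuity, this persists when $J$ is replaced by a small closed neighborhood. Theorem 5.1(a) now gives the upper bound.

For the lower bound, take a maximizer $(x,a)$. Replace $a$ by $(1-\varepsilon)a$, and replace $x$ by a nearby interior point of $J$ with $\rho>0$. Then $\mathcal I<1$, and Theorem 5.1(b) applies.

Under (R), put $A=I-M(x)T$. By the computation in (4.5), which is valid for all complex $a$, the matrix $A^*A$ is real. So over either field, the largest squared modulus of the $k$-th coordinate on $\{\mathcal I_{\rm R}(x,\cdot)\le1\}$ is
$$\frac2\beta[(A^*A)^{-1}]_{kk}=\frac2\beta\|e_k^*A^{-1}\|^2.$$
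This gives (5.4). In the rectangular model, $A^{-1}$ is a direct sum of the blocks
$$\frac1{1-\theta_k^2D}\begin{pmatrix}1&\sqrt c\,\theta_k\varphi\\\theta_k\widetilde\varphi/\sqrt c&1\end{pmatrix}.$$
The two rows give (5.5) and, after multiplication by $c$, (5.6). The last assertion follows from $\mathcal I_{\rm P}<\mathcal I_{\rm R}$ and homogeneity. ∎

Every separated component with a positive limiting overlap therefore beats every component in $\mathcal B_n$ by a factor of order at least $n/\log n$. This is the maximality conclusion sought in [15], with the exact margin.

The two exponents can differ substantially. Take the Hermitian model with $r=1$, at a point where $\rho(x)>0$ and $\theta\operatorname{Re}G(x)=1$. Then $\alpha=0$, and (4.4) shows that $\mathcal I_{\rm R}/\mathcal I_{\rm P}$ equals $\pi^2/4$ for $\beta=1$ and $4$ for $\beta=2$.

## 6. Noise models that produce rigid spectra

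Suppose $G$ extends continuously to $\Omega$. Integration by parts shows that (R) holds whenever the Kolmogorov distance between $\mu_n$ and $\mu$ is $o(h)$. This covers spectra placed at the quantiles of $\mu$.

For the regular one-cut invariant ensembles with analytic potential studied in [9], Theorem 1.1 there gives
$$\mathbb E|G_n(z)-G(z)|^q\le(Cq)^{q/2}(n\eta)^{-q}+(Cq/n)^q$$
for all $q\ge1$ and small $\eta$, above compact subsets of the interior of the support. Taking $q=\lceil L\rceil$ and a fine grid proves (R) on that interior.

The main example in [15] is Gaussian mixture noise. A local law on scales $\eta\ge n^{-1+\varepsilon}$ would not suffice for (R), so we give a proof. It uses the recursive moment method of Lee and Schnelli [14], tracking the order of the moment as in [9].

**Proposition 6.1 (Gaussian mixtures are rigid).** *Let $X=\Xi\Sigma^{1/2}$, where $\Xi$ is $n\times m$ with independent centered Gaussian entries in $\mathbb F$ of variance $1/m$. Let $\Sigma$ be diagonal, with entries taking fixed values $s_1,\dots,s_N>0$ in convergent proportions. Then $G$ extends continuously to $\Omega=(0,\infty)$, and (R) holds there.*

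*Proof.* The almost sure weak convergence of $\mu_n$ to a deterministic limit is classical [19]. Let $z=x+\mathrm i\eta$, with $x$ in a compact set $J\subset(0,\infty)$ and $\varepsilon h\le\eta\le1$. Then $\operatorname{Im}z^2$ is comparable to $\eta$. Let $x_j$ be the $j$-th column of $X$, let $\sigma_j=\Sigma_{jj}$, and put
$$R=(z^2-XX^*)^{-1},\qquad f=\frac1m\operatorname{tr}R,\qquad\Pi(f)=\prod_{l=1}^N(1-s_lf).$$
Define
$$P_j(f)=\frac{\Pi(f)}{1-\sigma_jf},\qquad\epsilon_j=(1-\sigma_jf)\,x_j^*Rx_j-\sigma_jf.$$
Since $\frac1m\sum_jx_j^*Rx_j=z^2f-c_n$,
$$Q:=\frac1m\sum_jP_j(f)\epsilon_j=(z^2f-c_n)\Pi(f)-\frac1m\sum_j\sigma_jfP_j(f).$$
This is a deterministic polynomial $Q_{n,z}$ of degree $N+1$, evaluated at $f$. Its coefficients are bounded and converge uniformly to those of a polynomial $Q_z$. Its leading coefficient is bounded away from zero. In particular, $(1+|f|)^N\le C(1+|Q|)$.

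*Step 1: $Q$ is uniformly small.* Let $\partial_{ij}=\partial/\partial X_{ij}$, a Wirtinger derivative when $\beta=2$. Gaussian integration by parts gives, for any polynomial $\Phi$ in $f$ and $\bar f$,
$$\mathbb E[\epsilon_j\Phi]=\frac{\sigma_j}m\,\mathbb E\Big[(2-\beta)\,x_j^*R^2x_j\,\Phi+\sum_i(Rx_j)_i\,\partial_{ij}\Phi\Big].$$
We have $\partial_{ij}f=\frac2{\beta m}x_j^*R^2e_i$, and the same formula holds for $\bar f$ with $R^*$ in place of $R$. So the last sum has modulus at most
$$\frac2m\,x_j^*|R|^3x_j\,\big(|\partial_f\Phi|+|\partial_{\bar f}\Phi|\big).$$
Moreover,
$$\sum_jx_j^*|R|^2x_j=\frac{m|\operatorname{Im}(z^2f)|}{\operatorname{Im}z^2}\le\frac{Cm|f|}\eta,\qquad\sum_jx_j^*|R|^3x_j\le\frac{Cm|f|}{\eta^2}.$$
Take $\Phi=P_j(f)Q^{q-1}\bar Q^q$ and average over $j$. Since $\deg P_j=N-1$ and $\deg Q_{n,z}'=N$, we obtain
$$\mathbb E|Q|^{2q}\le\frac C{m\eta}\mathbb E\big[(1+|Q|)|Q|^{2q-1}\big]+\frac{Cq}{(m\eta)^2}\mathbb E\big[(1+|Q|)^2|Q|^{2q-2}\big],$$
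with $C$ independent of $q$. Hölder's inequality then gives
$$\frac{\|Q\|_{2q}}{1+\|Q\|_{2q}}\le\frac{C\sqrt q}{m\eta}.$$
For $q=\lceil L\rceil$, the right side is $O(L^{-1/2})$. Hence $\mathbb P(|Q|>\delta)$ decays faster than any power of $n$, for each $\delta>0$. The Lipschitz constant of $Q$ in $z$ is polynomial in $n$, so a grid argument gives $\sup_z|Q|\to0$ in probability.

*Step 2: $f$ stays near the correct root.* Fix a small $\eta_0$. W.h.p., for all $x\in J$ and $\eta\in[\varepsilon h,\eta_0]$, the value $f(x+\mathrm i\eta)$ is bounded and satisfies $|Q_x(f)|\le C\eta_0$. It therefore lies within $C\eta_0^{1/(N+1)}$ of one of the $N+1$ roots of $Q_x$. Since $f$ is continuous in $\eta$, its oscillation on $[\varepsilon h,\eta_0]$ is at most $C\eta_0^{1/(N+1)}$.

The limit $f_\infty(z)=c\varphi(z)/z$ satisfies $Q_z(f_\infty)=0$. It thus obeys the same oscillation bound on $(0,\eta_0]$, and so extends continuously to $J$. For $\eta\ge\eta_0$, weak convergence gives $f\to f_\infty$ uniformly. Letting $\eta_0\to0$ proves uniform convergence on the whole range.

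Both claims now follow from $G_n(z)=2zf/c_n-\int(z+t)^{-1}d\mu_n(t)$. ∎

For $c<1$, the support of $\mu$ is bounded away from zero. Theorem 5.2 then covers every component without an eigen-gap, however many intervals the mixture produces. Here $U$ may be deterministic, while $V$ is isotropically random, as in [15].

For white noise, $\Sigma=I$, we have $|\varphi|=|D|=c^{-1/2}$ on the support and $D=c^{-1/2}$ at its upper edge. So for $c<1$, when no $\theta_k^2$ equals $\sqrt c$,
$$\frac n{\log n}\max_{i\text{ without eigen-gap}}|\langle\widetilde u_i,u_k\rangle|^2\to\frac2\beta\cdot\frac{c\,(1+\theta_k^2)}{(\theta_k^2-\sqrt c)^2}.$$

A hypothesis on the scale $h$ cannot be avoided. Take the Hermitian model with $r=1$, $\theta=1/2$ and $\mu$ the semicircle law on $[-2,2]$. Let $X$ have $k_n\to\infty$ distinct eigenvalues, placed at the quantiles of $\mu$ with nearly equal multiplicities. The hypotheses of [15] hold, and no eigenvalue separates.

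The projections of $u_1$ onto the eigenspaces of $X$ span a subspace of dimension $k_n$ that contains $u_1$ and is invariant under $\widetilde X$. By strict interlacing, the corresponding eigenvalues of $\widetilde X$ are simple. So some component has informativeness at least $1/k_n$. Since $k_n$ may grow arbitrarily slowly, the hypotheses of [15] imply no rate.

Now take $k_n\sim1/(Ah)$ with $A>8$. The convergence in (R) then holds on every scale $\eta\gg h$. Yet (5.4) fails, because its right side equals $8/\beta$.

Theorem 5.2 does not treat spikes exactly at a threshold, or singular values that tend to zero. We also leave open the second-order term of the maximum, which may depend on finer statistics of the noise than (R) controls.
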